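# Exact limits of the Gaussian-core approximation for large-dimensional compound-Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drašković and Pascal explained the behavior of robust scatter estimators by their proximity to the sample covariance matrix (SCM) of unobservable Gaussian cores. This paper determines how small that distance can be made. We consider $K$ centered complex compound-Gaussian samples in dimension $m$, with a fixed texture law and $\min(m,K)/K\to c\in(0,1]$. The error is the squared Frobenius distance to the core SCM, after whitening and up to scale. All bounds hold with probability tending to one.

The best error that can be guaranteed for all scatter matrices is asymptotically $Dc/(1-c+c^2/3)$. Here $D\in[0,1]$ is a normalized minimum mean-square error (MMSE) of the log-texture; its limit, when it exists, is the MMSE dimension. For $c<1$, affine equivariant estimators are limited to $Dc/(1-c)$, and monotone $M$-estimators obey a further lower bound that can be much larger. The first two limits are attained to any prescribed accuracy without knowing the texture law. The minimax construction inserts a linear taper in Tyler's equation and denoises the resulting weights. The taper alone gives a limiting error of at most 3 for arbitrary textures, even when $K\le m$.

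## I. Introduction

Adaptive signal processing needs an estimate of the noise scatter matrix. Under Gaussian noise one uses the SCM, whose Wishart law makes performance analysis explicit. Under impulsive noise one prefers the estimators of Maronna [2] and Tyler [3], which are defined only implicitly.

Drašković and Pascal [1] connected the two situations. They wrote each observation as a multiple of a Gaussian core and compared an $M$-estimator with the SCM of the cores. For fixed $m$ and $K\to\infty$, they obtained the limiting covariance of the difference. Its leading coefficient $\sigma_1$ is $1/m$ for Tyler's estimator and $1/(m+\nu/2)$ for the Student maximum likelihood estimator. The approach was extended to principal components in [4]. These results raise a question: could another estimator follow the core SCM more closely, and by how much?

In large dimension, Maronna's estimator has a random matrix equivalent [5], and Tyler's estimator is close to an SCM in spectral norm [6], [7]. Tyler's estimator also estimates the population shape at the optimal rate [8]. These works analyze given estimators. We know of no lower bound on the distance to the core SCM that covers all estimators.

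This paper makes three contributions, for compound-Gaussian data with $\min(m,K)$ proportional to $K$. First, we prove lower bounds for all estimators and for affine equivariant ones. Second, we construct estimators that match both bounds, constants included. Third, we prove a separate lower bound for the monotone $M$-estimators studied in [1], however their weight function is tuned.

Several ideas are borrowed. Reduction by the triangular group and its linear coefficients go back to James and Stein [9]. The closest use we know is that of Gerard and Hoff [10] for separable covariances. The MMSE dimension is due to Wu and Verdú [12]. Our denoiser is an empirical Bayes rule in the spirit of [14], fitted by Stein's risk estimate [13], or equivalently by score matching [15]. A gap between convex and Bayes procedures, analogous to our third result, is known in regression [17].

Section II presents the model and the estimators. Section III states and discusses the results, Section IV gives numerical values, and Section V concludes. The proofs are in the appendices.

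*Notations.* The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. For $t\in\mathbb R^K$, $\bar t$ is the mean of its entries and $\Pi t=t-\bar t\mathbf 1$ is its projection on $\mathcal H=\mathbf 1^\perp$. Scalar functions act entrywise on vectors, and $[u]_b$ is $u$ clipped to $[-b,b]$. A superscript $(i)$ selects the first $i$ entries of a vector or the leading $i\times i$ block of a matrix. "W.h.p." means with probability tending to one.

## II. Problem formulation

### A. Gaussian-core model

Let $x_1,\dots,x_K$ be i.i.d. $\mathbb CN(0,M)$ vectors in $\mathbb C^m$, with $M$ positive definite and unknown. One observes
$$z_k=\sqrt{\tau_k}\,x_k,\qquad k=1,\dots,K,\tag{1}$$
and we put $\ell_k=\log\tau_k$.

By *arbitrary textures* we mean any positive random variables $\tau_k$, possibly dependent on the cores. This includes the representation of elliptical laws in [1]. In the *compound-Gaussian model* $\mathrm{CG}(\mu)$, the $\ell_k$ are i.i.d. with a fixed law $\mu$ and independent of the cores.

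Throughout the paper,
$$K\to\infty,\qquad r=\min(m,K),\qquad r/K\to c\in(0,1].$$

### B. Error criterion

Let $S=K^{-1}\sum_kx_kx_k^H$ and $\|H\|_S=\|S^{-1/2}HS^{-1/2}\|_F$, with pseudo-inverses if $m>K$. An estimator is a measurable Hermitian-valued function of the data, which may depend on $\mu$. Its error is
$$L(\widehat M)=\min_{a\ge0}\|a\widehat M-S\|_S^2.\tag{2}$$
The scale is left free because it cannot be separated from unknown textures.

For fixed $m$, the limit theorem of [1] gives $KL\to\sigma_1\chi^2_{m^2-1}$ in distribution. Thus $L$ measures the same effect as $\sigma_1$.

An estimator is *affine equivariant* if, for every invertible $A$, replacing each $z_k$ by $Az_k$ turns $\widehat M$ into a positive multiple of $A\widehat MA^H$.

### C. $M$-estimators and the tapered Tyler estimator

A *monotone $M$-estimator* is a positive definite solution of
$$\widehat M=\frac1K\sum_k\varphi\big(z_k^H\widehat M^{-1}z_k\big)z_kz_k^H,\tag{3}$$
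where $\varphi$ is positive and nonincreasing on $(0,\infty)$ and $\psi(t)=t\varphi(t)$ is nondecreasing. Tyler's, Huber's and Student's estimators are of this form.

We treat two families of coefficients in parallel, called affine and triangular:
$$\begin{aligned}&\text{(A), only when }c<1:&&\alpha_i=0\ \ (i<r),&&\alpha_r=K;\\&\text{(T)}:&&\alpha_i=2\ \ (i<r),&&\alpha_r=K-r+1.\end{aligned}\tag{4}$$
In both cases $\sum_ii\alpha_i=rK$ and $\sum_i\alpha_i\le2K$. For $t\in\mathbb R^K$, put
$$\widehat M[t]=\frac1K\sum_ke^{-t_k}z_kz_k^H,\qquad F(t)=r\sum_kt_k+\sum_{i=1}^r\alpha_i\log\det\widehat M[t]^{(i)}.\tag{5}$$

Adding a constant to $t$ leaves $F$ unchanged. By the Cauchy–Binet formula, the $i$th determinant is a linear combination of the functions $\exp(-\sum_{k\in I}t_k)$, $|I|=i$, with almost surely positive coefficients. For $i<K$ its logarithm is therefore strictly convex and coercive on $\mathcal H$. Hence $F$ has a unique minimizer $y\in\mathcal H$.

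We denote $\widehat M[y]$ by $\widehat M_A$ or $\widehat M_T$, according to the case. The equation $\nabla F(y)=0$ shows that $\widehat M_A$ is Tyler's estimator (compare the weight formulation in [6]). It also shows that $\widehat M_T$ solves
$$\widehat M_T=\frac rK\sum_{k=1}^K\frac{z_kz_k^H}{\sum_{j=1}^r\Big(1+\frac{r+1-2j}{K}\Big)\big|(\Gamma^{-1}z_k^{(r)})_j\big|^2},\tag{6}$$
where $\Gamma$ is the lower Cholesky factor of $\widehat M_T^{(r)}$. This is Tyler's equation with a linear taper on the whitened coordinates.

Define
$$s=\sum_i\alpha_i\frac iK\Big(1-\frac iK\Big),\qquad\kappa=\lim_{K\to\infty}\frac{c^2K}{s}.$$
Summation gives $s_A=r-r^2/K$ and $s_T=r-r^2/K+(r^3-r)/(3K^2)$. Hence
$$\kappa_A=\frac c{1-c},\qquad\kappa_T=\frac c{1-c+c^2/3}\le3.\tag{7}$$

### D. MMSE dimension and denoised weights

Let $\ell_1\sim\mu$ and $\xi_1\sim N(0,1)$ be independent. Set
$$D_\mu(s)=\inf_g\mathbb E\big(\xi_1-g(\sqrt s\,\ell_1+\xi_1)\big)^2,\tag{8}$$
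where $g$ ranges over measurable functions. Let $D^\uparrow_\mu(s)$ be the same infimum over nondecreasing functions. Then $0\le D_\mu\le D_\mu^\uparrow\le1$.

The quantity $D_\mu(s)$ is $s$ times the MMSE of $\ell_1$, and its limit as $s\to\infty$ is the MMSE dimension. We use the following result of [12], only to evaluate examples:

> If $\mu$ has finite variance and is a mixture of a discrete law, with weight $1-\beta$, and an absolutely continuous law, with weight $\beta$, then $D_\mu(s)\to\beta$.

For $B\ge1$, let $\mathcal F_B$ be the set of $B$-Lipschitz functions from $\mathbb R$ to $[-B,B]$. Let $\mathcal G_B$ be the set of differentiable $g$ with $g,g'\in\mathcal F_B$. Choose
$$\hat g\in\arg\min_{g\in\mathcal G_B}\sum_k\big\{g(\sqrt s\,y_k)^2-2g'(\sqrt s\,y_k)\big\}.\tag{9}$$
A minimizer exists by the Arzelà–Ascoli theorem, and the values $\hat g(\sqrt s\,y_k)$ are unique by strict convexity. The *denoised estimator* is
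$$\widehat M\big[y-\hat g(\sqrt s\,y)/\sqrt s\big],$$
written $\widehat M_{A,B}$ or $\widehat M_{T,B}$. It uses neither $M$ nor $\mu$.

## III. Main contribution

We first give the lower bounds and the matching constructions. We then specialize them to usual texture models and to the Mahalanobis distance.

### A. Lower bounds and optimal estimators

**Theorem III.1.** *Assume $\mathrm{CG}(\mu)$ and fix $\varepsilon>0$.*

1. *For every sequence of estimators, there is a sequence of scatter matrices under which, w.h.p.,*
$$L(\widehat M)\ge\kappa_T\big(D_\mu(s_T)-\varepsilon\big).$$
2. *If $c<1$ and the estimators are affine equivariant, then under every sequence of scatter matrices, w.h.p.,*
$$L(\widehat M)\ge\kappa_A\big(D_\mu(s_A)-\varepsilon\big).$$

**Theorem III.2.** *Let $*=T$, or let $*=A$ and $c<1$. The following statements hold under every sequence of scatter matrices.*

1. *For arbitrary textures, $L(\widehat M_*)\to\kappa_*$ in probability.*
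2. *For every $\varepsilon>0$ there is a $B$, depending only on $\varepsilon$, such that under every model $\mathrm{CG}(\mu)$, w.h.p.,*
$$L(\widehat M_{*,B})\le\kappa_*\big(D_\mu(s_*)+\varepsilon\big).$$

**Theorem III.3.** *Assume $\mathrm{CG}(\mu)$ and $c<1$, and fix $\varepsilon>0$. Under every sequence of scatter matrices, w.h.p., all monotone $M$-estimators simultaneously satisfy*
$$L(\widehat M)\ge\kappa_A\big(D^\uparrow_\mu(s_A)-\varepsilon\big).$$

**Remark III.1.** Since the last bound is simultaneous, it also covers a weight function chosen after seeing the data, or even the cores.

*Proof sketch.* The spans of the first columns of the data matrix form a flag of subspaces of $\mathbb C^K$ whose law does not depend on $M$. Up to a constant, $F$ is the negative log-likelihood of the log-textures given this flag. An affine equivariant estimator can use only the largest subspace, which accounts for the two cases in (4).

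We show that $y$ behaves like $\ell$ observed in white Gaussian noise of variance $1/s$, modulo constants. We also show that estimating $S$ amounts to estimating $\ell$, with squared errors multiplied by $c^2$. The optimal error is therefore $c^2KD_\mu(s)/s$. Finally, the monotonicity in (3) forces a monotone estimate of the noise. Appendices A–D contain the full proofs.

### B. Particular cases

*1) Student and K-distributed data.* The log-texture has a density and finite variance, so $D_\mu(s)\to1$. For $c<1$, no affine equivariant estimator improves on the limit $c/(1-c)$ of Tyler's estimator, even if it knows $\mu$. The tapered estimator does improve on it, at every scatter matrix, and attains the minimax limit.

*2) Discrete textures.* If $\mu$ is discrete with finite variance, then $D_\mu(s)\to0$. The limiting error can then be made arbitrarily small.

*3) Gaussian data with outliers.* Here the three lower bounds are all different.

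**Corollary III.1.** *Let $\mu=(1-\beta)\delta_0+\beta\mu_1$, where $0<\beta\le1$ and $\mu_1$ has no atoms. Let $\beta_+=\mu((0,\infty))$ and $\beta_-=\mu((-\infty,0))$. Then the factor $D^\uparrow_\mu(s)$ of Theorem III.3 converges to*
$$\Lambda=\beta+\sum_{\pm}\inf_{u\ge0}\big\{\beta_\pm u^2+(1-\beta)\mathbb E(\xi_1-u)_+^2\big\}.\tag{10}$$

*Proof.* See Appendix D.

If $\mu_1$ has a density and finite variance, the optimal factor $D_\mu(s)$ tends to $\beta$. Formula (10) gives $\Lambda>\beta$ for $\beta<1$, and $\Lambda/\beta\to\infty$ as $\beta\to0$. For $\beta_+=\beta_-$, $\Lambda$ is the minimax risk of soft thresholding for sparse signals [18].

The case $\beta=1$ gives $\Lambda=1$. Thus no monotone $M$-estimator improves on Tyler's limit for any atomless texture law, including singular ones.

### C. Application to Mahalanobis distance

**Corollary III.2.** *Let $K\ge m$ and $m/K\to c\in(0,1]$. For arbitrary textures, with $a=e^{-\bar\ell}$,*
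$$\sup_{z\ne0}\left|\frac{z^H(a\widehat M_T)^{-1}z}{z^HS^{-1}z}-1\right|\to0\quad\text{in probability}.$$

*Proof.* See Appendix C.

For an independent $z\sim\mathbb CN(0,M)$, the denominator has the scaled Beta prime law $K\beta'(m,K-m+1)$ used in [1]. The tapered estimator inherits this law, up to the common scale and a factor tending to one, even when $K=m$.

### D. Discussion

1. The approximation of [1] can be improved in two ways. Giving up affine equivariance replaces $\kappa_A$ by $\kappa_T$. Learning the texture law multiplies the error by $D_\mu$. Theorem III.1 shows that nothing more can be gained uniformly in $M$.

2. For small $c$, both constants are equivalent to $c$, which is consistent with $\sigma_1=1/m$. As $c\to1$, $\kappa_A$ diverges while $\kappa_T\to3$. The deterioration of Tyler's estimator near $K=m$ is therefore a cost of affine equivariance.

3. When $m>K$, the weights in (6) use only $K$ coordinates. By Theorem III.1, the remaining coordinates do not reduce the limiting worst-case error.

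4. The first lower bound is a worst case over unrestricted $M$, so prior knowledge of $M$ may allow smaller errors. All the lower bounds assume i.i.d. textures independent of the cores. We prove no convergence rates, and the regime $m/K\to0$ is not covered.

## IV. Numerical values

The table evaluates the limits above; its entries are not simulations. The outlier model is that of Corollary III.1, with $\beta_\pm=0.025$ and with $\mu_1$ having a density and finite variance. In that case $\Lambda\approx0.204$.

| Data | Estimator or bound | $c=0.5$ | $c=0.9$ | $c=1$ |
|---|---|---|---|---|
| Any textures | Tyler | 1 | 9 | – |
| Any textures | Tapered Tyler (minimax for Student data) | 0.857 | 2.43 | 3 |
| 5% outliers | Lower bound for monotone $M$-estimators | 0.204 | 1.84 | – |
| 5% outliers | Best affine equivariant | 0.050 | 0.45 | – |
| 5% outliers | Minimax | 0.043 | 0.12 | 0.15 |

## V. Conclusions

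For compound-Gaussian data with $\min(m,K)$ proportional to $K$, we have determined how closely the Gaussian-core SCM can be reproduced from the observations. The optimal error is the product of a factor set by the aspect ratio and a factor set by the fine structure of the texture law. Monotone $M$-estimators miss the optimal first factor and can also miss the second. Tapering and denoising Tyler's weights attains both. Correlated textures and structured scatter matrices are natural next cases.

## Appendix A. Reduction to a Gaussian channel

Cases (A) and (T) are treated together, and $K$ is large. In both cases $s$ is of order $K$. We call a sequence of events *exponentially unlikely* if their probabilities are at most $e^{-\gamma K}$ for some $\gamma>0$ and all large $K$. We put $\eta_b=(\mathbb E(\xi_1-[\xi_1]_b)^2)^{1/2}$, which tends to zero as $b\to\infty$.

Let $X$ and $Z$ be the $K\times m$ matrices with rows $x_k^H$ and $z_k^H$. Write $X=NG$, where $N$ is standard complex Gaussian, $G$ is upper triangular and $M=G^HG$. Let $\mathcal V_i$ be the span of the first $i$ columns of $X$, and let $P_i$ be its orthogonal projector. The tuple $\mathcal V=(\mathcal V_i)_{i:\alpha_i>0}$ depends only on $N$.

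For any such tuple $\mathcal U$, with orthonormal bases $U_i$, define
$$t\cdot\mathcal U=\big(\operatorname{diag}(e^{t/2})\,\mathcal U_i\big)_i,\qquad F_{\mathcal U}(t)=r\sum_kt_k+\sum_i\alpha_i\log\det\big(U_i^H\operatorname{diag}(e^{-t})U_i\big).$$
The tuple of the data is $\ell\cdot\mathcal V$, and $F-F(0)=F_{\ell\cdot\mathcal V}$. A change of basis gives
$$F_{u\cdot\mathcal U}(t)=F_{\mathcal U}(t-u)-F_{\mathcal U}(-u).$$
Let $\theta$ minimize $F_{\mathcal V}$ on $\mathcal H$, and put $\mathcal A=(-\theta)\cdot\mathcal V$. It follows that
$$y=\Pi\ell+\theta,\qquad\ell\cdot\mathcal V=y\cdot\mathcal A.\tag{11}$$
All random remainders below are bounded by functions of $(\mathcal V,\ell)$, so they are uniform in $M$.

**Lemma A.1.** *Let $P$ be a uniformly distributed projector of rank $i$ in $\mathbb C^K$. Put $p=i/K$ and $Q(P)=(|P_{jk}|^2)_{j,k}$. Uniformly in $i$,*
$$\mathbb E(P_{kk}-p)^4=O(K^{-2}),\qquad\mathbb E\Big\|Q(P)-p^2I-\frac{p(1-p)}K\mathbf 1\mathbf 1^\top\Big\|\to0.$$

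*Proof.* The case $i=K$ is trivial. Otherwise $P_{kk}$ has the law $\mathrm{Beta}(i,K-i)$. This gives the first estimate, and hence $\mathbb E\max_k|P_{kk}-p|=O(K^{-1/4})$.

It remains to bound the matrix $H$ with zero diagonal and off-diagonal entries $H_{jk}=|P_{jk}|^2-p(1-p)/K$. The vector $(P_{j1})_{j\ge2}$ is unitarily invariant and has norm at most one. Every moment of $KH_{12}$ is therefore uniformly bounded.

Let $n_l$ be i.i.d. $\mathbb CN(0,I_4)$ and $W=K^{-1}\sum_{l\le K}n_ln_l^H$. The matrix $\sqrt K(P^{(4)}-pI)$ has the law of
$$W^{-1/2}\Big[K^{-1/2}\sum_{l\le K}(1_{l\le i}-p)(n_ln_l^H-I)\Big]W^{-1/2}.$$
Take any subsequence along which $p\to p_0$. By the central limit theorem, the entries above the diagonal converge to independent $\mathbb CN(0,p_0(1-p_0))$ variables. Uniform integrability then gives $K^4\mathbb E[H_{12}H_{23}H_{34}H_{41}]\to0$. Consequently
$$\mathbb E\|H\|^4\le\mathbb E\operatorname{tr}H^4\le K^4\big|\mathbb E[H_{12}H_{23}H_{34}H_{41}]\big|+2K^3\mathbb EH_{12}^4\to0.\qquad\square$$

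Since $P_r$ projects on the column space of $X$, the lemma gives, uniformly in $h\in\mathbb R^K$,
$$\Big\|\frac1K\sum_kh_kx_kx_k^H\Big\|_S^2=h^\top Q(P_r)h=c^2\|\Pi h\|^2+cK\bar h^2+o_P(1)\|h\|^2.\tag{12}$$
In particular, this quantity is at least $(c^2-o_P(1))\|h\|^2$.

The next argument is of the self-concordance type [20].

**Lemma A.2.** *There is a nonnegative $\varepsilon_K=o_P(1)$ such that, for all $t\in\mathbb R^K$,*
$$e^{-2\|t\|_\infty-\varepsilon_K}s\Pi\preceq\nabla^2F_{\mathcal V}(t)\preceq e^{2\|t\|_\infty+\varepsilon_K}s\Pi.\tag{13}$$
*Moreover, $\|\theta\|=O_P(1)$ and $\|\theta\|_\infty=o_P(1)$.*

*Proof.* Let $\Delta=\operatorname{diag}(e^{-t/2})$, and let $P_i(t)$ project on $\Delta\mathcal V_i$. Differentiation gives
$$\partial_kF_{\mathcal V}(t)=r-\sum_i\alpha_iP_i(t)_{kk},\tag{14}$$
$$h^\top\nabla^2F_{\mathcal V}(t)h=\sum_i\alpha_i\big\|(I-P_i(t))\operatorname{diag}(h)P_i(t)\big\|_F^2.$$
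At $t=0$, the $i$th squared norm equals $\sum_k(P_i)_{kk}h_k^2-h^\top Q(P_i)h$. By Lemma A.1 and $\sum_i\alpha_i\le2K$, the Hessian differs from $s\Pi$ by $o_P(K)$ in norm. Both matrices annihilate $\mathbf 1$, so (13) holds at $t=0$.

For general $t$, the matrix $\Delta$ commutes with $\operatorname{diag}(h)$, and therefore
$$(I-P_i(t))\operatorname{diag}(h)P_i(t)=(I-P_i(t))\,\Delta\,\big[(I-P_i)\operatorname{diag}(h)P_i\big]\,\Delta^{-1}P_i(t).$$
We have $\|\Delta\|\|\Delta^{-1}\|\le e^{\|t\|_\infty}$. This identity and its version with the two projectors exchanged prove (13).

Put $\theta_0=-\nabla F_{\mathcal V}(0)/s\in\mathcal H$. By (14), Lemma A.1 and Minkowski's inequality, $\mathbb E\theta_{0,k}^4=O(K^{-2})$. Thus $\|\theta_0\|=O_P(1)$ and $\|\theta_0\|_\infty=o_P(1)$. Integrating (13) from $0$ to $\theta_0$ gives $\|\nabla F_{\mathcal V}(\theta_0)\|=o_P(s)$.

W.h.p., the Hessian is at least $e^{-3}s\Pi$ on the unit ball around $\theta_0$. Convexity then yields $\|\theta-\theta_0\|\le e^3\|\nabla F_{\mathcal V}(\theta_0)\|/s=o_P(1)$. $\square$

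**Lemma A.3.** *For $t\in\mathcal H$, the law of $t\cdot\mathcal V$ has density $\mathcal U\mapsto e^{-F_{\mathcal U}(t)}$ with respect to the law of $\mathcal V$.*

*Proof.* Take the QR decomposition $UR$ of the first $r$ columns of $\operatorname{diag}(e^{t/2})N$. Put $W=U^H\operatorname{diag}(e^{-t})U$, $d_i=\det W^{(i)}$ and $d_0=1$. With respect to invariant measure in $U$ and Lebesgue measure in $R$, the joint density is proportional to
$$\exp(-\operatorname{tr}R^HWR)\prod_{i\le r}R_{ii}^{2(K-i)+1}.$$
Integration over the $i$th column of $R$ gives a constant times $d_{i-1}^{-1}(d_{i-1}/d_i)^{K-i+1}$. The product of these factors is $d_r^{-(K-r+1)}\prod_{i<r}d_i^{-2}$. It depends only on the flag, which proves case (T).

For case (A), also average over right multiplication of $U$ by a unitary matrix. The QR formula for square matrices turns the integral into a constant times
$$\int_{\mathbb C^{r\times r}}e^{-\operatorname{tr}H^HWH}|\det H|^{2(K-r)}\,dH\ \propto\ d_r^{-K}.$$
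This is the complex form of the matrix angular Gaussian density [19]. In both cases the constant is identified by taking $t=0$. $\square$

The next lemma rests on the classical conditional law of a maximum likelihood estimator in a transformation model [16].

**Lemma A.4.** *Let $\xi\sim N(0,I_K)$, and let $\omega$ be a random element such that $\mathcal V,\xi,\omega$ are independent. If the events $\{(\mathcal A,\Pi\xi,\omega)\in\mathcal E_K\}$ are exponentially unlikely, then*
$$\mathbb P\big((\mathcal A,\sqrt s\,\theta,\omega)\in\mathcal E_K\big)\to0.$$

*Proof.* For $t\in\mathcal H$, replacing $\mathcal V$ by $t\cdot\mathcal V$ preserves $\mathcal A$ and adds $t$ to $\theta$. By Lemma A.3, every measurable $f\ge0$ satisfies
$$\mathbb Ef(\mathcal A,\theta+t,\omega)=\mathbb E\big[f(\mathcal A,\theta,\omega)e^{-F_{\mathcal V}(t)}\big].$$
Let $q$ be the density of $\Pi\xi/\sqrt s$ on $\mathcal H$. Take $f(\mathcal A,u,\omega)=q(u)1_{\mathcal E_K}(\mathcal A,\sqrt s\,u,\omega)$ and integrate over $t$. This gives
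$$\mathbb P\big((\mathcal A,\Pi\xi,\omega)\in\mathcal E_K\big)=\mathbb E\big[1_{\mathcal E_K}(\mathcal A,\sqrt s\,\theta,\omega)\,\Xi\big],\qquad\Xi=q(\theta)\int_{\mathcal H}e^{-F_{\mathcal V}(t)}dt.\tag{15}$$

We bound $\Xi$ from below by Taylor's formula at the minimizer $\theta$. Lemma A.2 and $F_{\mathcal V}(0)=0$ give
$$-F_{\mathcal V}(\theta)=\tfrac s2\|\theta\|^2+o_P(K).$$
They also give, for $u\in\mathcal H$ with $\|u\|_\infty\le K^{-1/4}$,
$$F_{\mathcal V}(\theta+u)\le F_{\mathcal V}(\theta)+\tfrac{s'}2\|u\|^2,\qquad s\le s'=se^{o_P(1)}.$$
By a union bound, this set of $u$ carries at least half the mass of $N(0,\Pi/s')$. Hence
$$\Xi\ge\tfrac12(s/s')^{(K-1)/2}e^{-o_P(K)}=e^{-o_P(K)}.$$
If the left side of (15) is at most $e^{-\gamma K}$, the probability in the conclusion is at most $e^{-\gamma K/2}+\mathbb P(\Xi<e^{-\gamma K/2})$. This tends to zero. $\square$

From now on, put $\zeta=\sqrt s\,\theta$ and $Y=\sqrt s\,\ell+\zeta$. By (11), $Y$ and $\sqrt s\,y$ differ by a multiple of $\mathbf 1$. The Gaussian counterpart of $Y$ is $\widetilde Y=\sqrt s\,\ell+\xi$.

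**Lemma A.5.** *Under $\mathrm{CG}(\mu)$, for every fixed $B$ and every fixed 1-Lipschitz function $\chi$,*
$$\sup_{g\in\mathcal F_B}\Big|\frac1K\|\chi(\zeta)-g(Y)\|^2-\mathbb E\big(\chi(\xi_1)-g(\widetilde Y_1)\big)^2\Big|=o_P(1).$$

*Proof.* The expectations are uniformly bounded, so it suffices to compare root mean squares. We first do so with $(\xi,\widetilde Y)$ in place of $(\zeta,Y)$.

Fix $\varepsilon>0$ and choose $\lambda$ such that $\mathbb P(|\widetilde Y_1|>\lambda\sqrt s)\le\varepsilon^2$ for all large $K$. On $[-\lambda\sqrt s,\lambda\sqrt s]$, the class $\mathcal F_B$ has a uniform $\varepsilon$-net with $e^{O(\sqrt K)}$ elements. Outside an exponentially unlikely event, at most $2\varepsilon^2K$ of the $\widetilde Y_k$ leave this interval. Replacing $g$ by its net element then changes each root mean square by at most $(1+3B)\varepsilon$.

For each net element, the summands are i.i.d. and uniformly subexponential. By Bernstein's inequality and a union bound, any fixed deviation on the net is exponentially unlikely.

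Finally, replacing $\xi$ by $\Pi\xi$ changes the empirical root mean square by at most $(1+B)|\bar\xi|$, and $|\bar\xi|>\varepsilon$ is exponentially unlikely. Since $\varepsilon$ is arbitrary, Lemma A.4 with $\omega=\ell$ concludes the proof. $\square$

## Appendix B. Proof of Theorem III.1

We use case (T) for part 1 and case (A) for part 2. Since $D_\mu\le1$, only the event $L(\widehat M)\le\kappa$ needs attention.

**Step 1: from a matrix estimator to an estimator of $\theta$.** By (11),
$$\widehat M_*=\widehat M[y]=\frac{e^{\bar\ell}}K\sum_ke^{-\theta_k}x_kx_k^H.\tag{16}$$
Thus $e^{-\bar\ell}\widehat M_*$ lies between $e^{-\|\theta\|_\infty}S$ and $e^{\|\theta\|_\infty}S$. The seminorms $e^{\bar\ell}\|\cdot\|_{\widehat M_*}$ and $\|\cdot\|_S$ therefore agree within a factor $e^{\|\theta\|_\infty}$.

Let $w\in\mathbb R^K$ be the minimum-norm minimizer of
$$\Big\|\widehat M-\frac1K\sum_kw_ke^{-y_k}z_kz_k^H\Big\|_{\widehat M_*}.$$
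Define $\hat\theta=\Pi w/\bar w$, or $\hat\theta=0$ if $\bar w=0$. This vector is a function of the data.

Let $a$ attain the minimum in (2), and put $a'=ae^{\bar\ell}$. The matrix $S$ belongs to the real span of the $z_kz_k^H$. Projecting $a\widehat M$ on that span therefore does not increase its $\|\cdot\|_{\widehat M_*}$-distance to $S$. With (12), this gives
$$c\,\big\|(a'w_ke^{-\theta_k}-1)_k\big\|\le(1+o_P(1))\sqrt{L(\widehat M)}.$$
Lemma A.2 implies $\|e^\theta-\mathbf 1-\theta\|=o_P(1)$. On the event $L(\widehat M)\le\kappa$, we obtain
$$c\,\|a'w-\mathbf 1-\theta\|\le\sqrt{L(\widehat M)}+o_P(1).$$
The component along $\mathbf 1$ shows that $a'\bar w=1+O_P(K^{-1/2})$. The component in $\mathcal H$ is $a'\bar w\,\hat\theta-\theta$. Since $\|\theta\|=O_P(1)$, it follows on the same event that
$$c^2\|\hat\theta-\theta\|^2\le L(\widehat M)+o_P(1).\tag{17}$$

**Step 2: estimators based on the subspaces.** Let $f:\mathbb R^K\to\mathcal H$ be measurable. Then
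$$\|f(\widetilde Y)-\Pi\xi\|^2+K\bar\xi^2=\|f(\widetilde Y)-\xi\|^2\ge\sum_k\big([f_k(\widetilde Y)]_b-[\xi_k]_b\big)^2.$$
Given $\widetilde Y$, the last summands are independent and lie in $[0,4b^2]$. Their conditional means are at least $\operatorname{Var}([\xi_k]_b\mid\widetilde Y_k)$. These variances are i.i.d., lie in $[0,b^2]$, and have mean at least $D_\mu(s)-2\eta_b$.

Choose $b$ with $2\eta_b<\varepsilon/8$. Apply Hoeffding's inequality first conditionally and then to the variances, and use the Gaussian tail of $\bar\xi$. It follows that the event
$$\|f(\widetilde Y)-\Pi\xi\|^2\le(D_\mu(s)-\varepsilon/2)K$$
is exponentially unlikely, uniformly in $f$.

Now let $\tilde\theta\in\mathcal H$ be any function of $(\mathcal A,y,\omega')$, where $\omega'$ is independent of $(\ell,\mathcal V)$. When $\sqrt s\,\theta$ is replaced by $\Pi\xi$, the vector $\sqrt s\,y$ becomes $\Pi\widetilde Y$. The preceding bound then applies conditionally on $(\mathcal A,\omega')$. Lemma A.4 with $\omega=(\ell,\omega')$ gives
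$$s\|\tilde\theta-\theta\|^2>(D_\mu(s)-\varepsilon/2)K\quad\text{w.h.p.}\tag{18}$$

**Step 3: affine equivariant estimators.** Under $z_k\mapsto Az_k$, the vector $y$ of case (A) is unchanged and $w$ is multiplied by a positive scalar. Hence $\hat\theta$ depends only on the column space $\ell\cdot\mathcal V=y\cdot\mathcal A$. Inequality (18) therefore applies to $\hat\theta$. Together with (17) and $c^2K/s\to\kappa_A$, it proves part 2.

**Step 4: general estimators.** We use the Hunt–Stein argument. The group $\mathbb T$ of invertible upper triangular complex $m\times m$ matrices is solvable, hence amenable. By Reiter's condition [11], there are probability measures $\pi_n$ on $\mathbb T$ such that
$$\|R\pi_n-\pi_n\|_{TV}\to0\quad\text{for every }R\in\mathbb T,$$
where $R\pi_n$ is the left translate of $\pi_n$.

Choose a $K\times m$ matrix $U$ as a measurable function of the flag $\ell\cdot\mathcal V$, as follows. For each $i\le r$, its first $i$ columns span the $i$th subspace. Any columns after the $r$th are zero. Then
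$$\operatorname{diag}(e^{\ell/2})N=UR$$
for some $R\in\mathbb T$ that is a function of $(\ell,N)$. If $m>K$, the last $m-K$ rows of $R$ are taken from the identity matrix.

Draw $G\sim\pi_n$ independently of $(\ell,N)$ and set $M=G^HG$. The data matrix is $Z=URG$. For each $K$, dominated convergence lets us choose $n$ so that the laws of $(\ell,N,RG)$ and $(\ell,N,G)$ are within $1/K$ in total variation.

The vector $\hat\theta(UG)$ is a function of $(\mathcal A,y,G)$, so it satisfies (18). By the total variation bound, so does $\hat\theta(Z)$. By (17), the prior average of
$$\mathbb P_M\big(L(\widehat M)<\kappa_T(D_\mu(s_T)-\varepsilon)\big)$$
tends to zero. For each $K$, choose an $M$ at which this probability does not exceed its average. This proves part 1. $\square$

## Appendix C. Proofs of Theorem III.2 and Corollary III.2

Suppose that $\delta=\Pi(t-\ell)$ satisfies $\|\delta\|=O_P(1)$ and $\|\delta\|_\infty=o_P(1)$. We claim that
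$$L(\widehat M[t])=c^2\|\delta\|^2+o_P(1).\tag{19}$$
Indeed, $L(\widehat M[t])$ is the minimum of (12) over $h=a'e^{-\delta}-\mathbf 1$, $a'\ge0$. We have $\|e^{-\delta}-\mathbf 1+\delta\|=o_P(1)$, so the choice $a'=1$ gives the upper bound. At the minimizer, $\|h\|=O_P(1)$ by (12). This forces $a'\to1$ in probability, so that $\|\Pi h\|=\|\delta\|+o_P(1)$. The lower bound follows.

**Part 1 and the corollary.** For $t=y$, we have $\delta=\theta$. Lemma A.5, with $g=0$ and $\chi$ the identity, gives $s\|\theta\|^2/K\to1$ in probability. This statement concerns only the cores, so it holds for arbitrary textures. Equation (19) proves part 1. Corollary III.2 follows from (16) and $\|\theta\|_\infty=o_P(1)$.

**Part 2.** For $g\in\mathcal G_B$, Gaussian integration by parts gives
$$\mathcal R(g):=\mathbb E(\xi_1-g(\widetilde Y_1))^2=1+\mathbb E\big[g(\widetilde Y_1)^2-2g'(\widetilde Y_1)\big].$$
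The class $\mathcal G_B$ is translation invariant, so we may use $Y$ in place of $\sqrt s\,y$ in (9).

Lemma A.5, with $\chi=0$ and $\chi=1$, gives uniform laws of large numbers for the functions of $\mathcal F_B$ and for their squares. The objective in (9), divided by $K$, is therefore $\mathcal R(g)-1+o_P(1)$, uniformly on $\mathcal G_B$. Applying the lemma once more, with $\chi$ the identity, we obtain
$$\frac1K\|\zeta-\hat g(Y)\|^2=\inf_{\mathcal G_B}\mathcal R+o_P(1).$$
For the denoised estimator, $\delta=\Pi(\zeta-\hat g(Y))/\sqrt s$. Since $\hat g$ is bounded, (19) applies and gives
$$L(\widehat M_{*,B})\le\kappa\inf_{\mathcal G_B}\mathcal R+o_P(1).$$

It remains to approximate the optimal function in (8), uniformly in $\mu$ and $s$. That function is $g_0(u)=\mathbb E[\xi_1\mid\widetilde Y_1=u]$. It is smooth, and
$$g_0'(u)=1-\operatorname{Var}(\xi_1\mid\widetilde Y_1=u)\le1.$$
Let $g_1=[g_0]_b$. By Jensen's inequality, $g_1(\widetilde Y_1)$ is within $\eta_b$ of $g_0(\widetilde Y_1)$ in $L^2$.

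Since $g_1'\le1$ almost everywhere, $|g_1'|\le2-g_1'$. Integration by parts gives, for every $u$,
$$\mathbb E|g_1'(\widetilde Y_1+u)|\le2-\mathbb E[\xi_1g_1(\widetilde Y_1+u)]\le b+2.$$
Hence $\mathbb E|g_1(\widetilde Y_1+u)-g_1(\widetilde Y_1)|\le(b+2)|u|$.

Let $g_2$ be the convolution of $g_1$ with the $N(0,h^2)$ density, where $0<h\le1$. Then $g_2\in\mathcal G_B$ whenever $B\ge2b/h^2$, and
$$\mathbb E\big(g_2(\widetilde Y_1)-g_1(\widetilde Y_1)\big)^2\le2b(b+2)h.$$
By the orthogonality property of conditional expectation,
$$\mathcal R(g_2)\le D_\mu(s)+2\eta_b^2+4b(b+2)h.$$
Choose $b$, and then $h$, so that the excess is below $\varepsilon/2$. The resulting $B$ depends only on $\varepsilon$. $\square$

## Appendix D. Proofs of Theorem III.3 and Corollary III.1

We work in case (A). Let $\widehat M$ be a monotone $M$-estimator with $L=L(\widehat M)\le\kappa_A$. All the estimates below are uniform over such estimators.

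Let $a$ attain the minimum in (2), and put
$$d_k=z_k^H\widehat M^{-1}z_k,\qquad v_k=a\,\varphi(d_k)\tau_k.$$
By (12), $c\|v-\mathbf 1\|\le\sqrt L+o_P(1)$. In particular, $a>0$ w.h.p.

The set $J=\{k:|v_k-1|>K^{-1/8}\}$ has size $O_P(K^{1/4})$. Define $\delta_k=-\log v_k$ outside $J$, and $\delta_k=0$ on $J$. Then
$$\|\delta\|_\infty\le2K^{-1/8},\qquad c\|\delta\|\le\sqrt L+o_P(1).\tag{20}$$

The numbers $\psi(d_k)/K$ are the diagonal entries of the projector on $\operatorname{diag}(\sqrt v)\mathcal V_r$. The two scalings $\operatorname{diag}(\sqrt v)$ and $\operatorname{diag}(e^{-\delta/2})$ agree on vectors that vanish on $J$. The two images of $\mathcal V_r$ thus share a subspace of codimension at most $|J|$ in each. Consequently
$$\sum_k\big|\psi(d_k)/K-P_r(\delta)_{kk}\big|\le2|J|.$$

Integrating (13) from $\theta$ to $\delta$ gives
$$\|\nabla F_{\mathcal V}(\delta)-s(\Pi\delta-\theta)\|=o_P(K).$$
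Put $\rho_k=(\psi(d_k)-m)/\sqrt s$. The last two estimates and (14) yield
$$\rho=\zeta-\sqrt s\,\Pi\delta+e,\qquad\sum_k|e_k|=o_P(K).\tag{21}$$

Now let $u_k=-\sqrt s\,\big(\log(a\varphi(d_k))+\bar\delta\big)$. Both $u_k$ and $\rho_k$ are nondecreasing functions of $d_k$. Linear interpolation therefore gives a nondecreasing 1-Lipschitz function $g$ with $\rho_k=g(u_k+\rho_k)$ for all $k$.

Outside $J$, we have $u_k=\sqrt s\,(\ell_k+(\Pi\delta)_k)$. By (21), $u_k+\rho_k=Y_k+e_k$, and so
$$|\zeta_k-g(Y_k)|\le\sqrt s\,|(\Pi\delta)_k|+2|e_k|\qquad(k\notin J).$$
Fix $b\ge1$. After clipping at $b$, the indices in $J$ contribute at most $4b^2|J|=o_P(K)$ to the squared norm. Also $\sum_k\min(2b,2|e_k|)^2\le4b\sum_k|e_k|=o_P(K)$. Using (20), we obtain
$$K^{-1/2}\big\|[\zeta]_b-[g(Y)]_b\big\|\le\sqrt{L/\kappa_A}+o_P(1).$$
The function $[g]_b$ is nondecreasing and belongs to $\mathcal F_b$. By Lemma A.5, the left side is at least $\sqrt{D_\mu^\uparrow(s)}-\eta_b-o_P(1)$. Taking $b$ large proves the theorem for $L\le\kappa_A$. The case $L>\kappa_A$ is immediate because $D_\mu^\uparrow\le1$. $\square$

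**Proof of the corollary.** Take for $g$ the clipping to $[-u_-,u_+]$, with $u_\pm\ge0$. By dominated convergence, its risk in (8) tends to
$$\beta+\sum_\pm\big\{\beta_\pm u_\pm^2+(1-\beta)\mathbb E(\xi_1-u_\pm)_+^2\big\}.\tag{22}$$
Hence $\limsup D_\mu^\uparrow(s)\le\Lambda$.

Conversely, let $g_s$ be nondecreasing functions, with $s\to\infty$ along any sequence. By Helly's theorem, along a subsequence, $g_s\to g$ and $g_s(\sqrt s\,\cdot)\to f$ pointwise. The limits are nondecreasing and may take infinite values. Monotonicity gives $f\ge\sup g$ on $(0,\infty)$ and $f\le\inf g$ on $(-\infty,0)$.

Since $\mu_1$ has no atoms, $\mu_1$-almost every $x$ is a continuity point of $f$. At such points, $g_s(\sqrt s\,x+\xi_1)\to f(x)$. By Fatou's lemma, the lower limit of the risks is at least
$$(1-\beta)\mathbb E(\xi_1-g(\xi_1))^2+\beta+\beta\int f^2\,d\mu_1.$$
This is at least (22) evaluated at $u_+=\max(\sup g,0)$ and $u_-=\max(-\inf g,0)$, with the convention $0\cdot\infty=0$. It is therefore at least $\Lambda$. $\square$
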